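# Block Coordinate Bregman Proximal Gradient Method for Nonconvex Optimization Problems: Generic Convergence up to the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Bregman block coordinate proximal gradient method of Wang, Yuan, Zeng, Zhang and Zhou for nonconvex composite problems. Their stationarity proof applies only inside the domain of the kernel, and recent convergence theorems that reach the boundary require coordinatewise separable kernels. We treat Legendre kernels definable in an o-minimal structure, without separability or polyhedrality. For almost every linear perturbation of the objective, each bounded sequence converges to a stationary point along a set of iterations of density one. For definable objectives, the whole sequence converges after a generic polynomial perturbation, and the codimension of the exceptional perturbations tends to infinity with the degree. For smooth problems with the von Neumann or log-determinant kernel, a generic Tikhonov term suffices. An example shows that the perturbation cannot be omitted.

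## 1 Introduction

Inverse problems and factorization models often have the form

$$\min_{x\in C}\ F(x)=f(x_1,\dots,x_m)+\sum_{i=1}^m g_i(x_i),\tag{1.1}$$

where $x_i\in\mathbb R^{n_i}$, $n=\sum_i n_i$, $f$ is continuously differentiable, and all functions may be nonconvex. Here $C=\prod_iC_i$, and $C_i$ is the closure of the domain of a Legendre kernel $h_i$.

Wang et al. [19] proposed a cyclic block coordinate proximal gradient (BCPG) method based on the Bregman distances of the $h_i$. Their main result [19, Theorem 4.3] gives descent and summability of the steps, and asserts that all accumulation points are stationary. The last assertion is proved using continuity of $\nabla h_i$ at the accumulation point, which fails on the boundary of $C_i$. For example, with $f(x)=\arctan x$ and $h(x)=x\log x$, the constant-step iterates tend to $0$, although $f'(0)=1$. A normal cone must therefore be added to the conclusion, and a different proof is needed. Sparse and low-rank solutions lie on the boundary, so this case matters in applications.

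Our contributions are as follows.

(i) For definable kernels and regularizers, and almost every linear perturbation, each bounded sequence converges in density to a stationary point. The function $f$ may be any $C^2$ function or any definable $C^1$ function (Theorem 4.3, item 2).

(ii) If $f$ is definable and $C^1$, the whole sequence converges to a stationary point for a generic polynomial perturbation of degree at most $2n+5$. In degree $2n+2\kappa+3$, the exceptional set has codimension at least $\kappa$ (Theorem 4.3, item 3).

(iii) For $C^2$ problems and the usual vector and matrix entropies, a generic Tikhonov term already gives convergence of the whole sequence (Theorem 5.2).

No Kurdyka–Łojasiewicz (KL) inequality is used. Section 6 shows that the exceptional sets can be nonempty, and Section 7 concludes. Two auxiliary lemmas are proved in the appendix.

## 2 Related Work

The Lipschitz-like condition of [19] comes from [2, 4]. Convergence of the whole sequence under the KL property is proved in [4], and for block methods in [1, 13]. These results need kernel gradients that are Lipschitz on bounded sets, which excludes boundary limits. Chen, Li and So [6] identified spurious stationary points as the obstacle at the boundary.

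The closest results are those of Chen and So [7] and Chen, Fan and So [5]. Using a scaled KL property, [5] proves convergence to a stationary point for one block, convex $g$, subanalytic objectives, and separable kernels with closed domain. That property fails for Burg's entropy [5, Example 2]. We cover several blocks, nonconvex $g_i$, barrier kernels, and nonseparable kernels on curved domains. Within its class, [5] needs no perturbation and gives finite length, which we do not claim. Ding and Toh [8] use random perturbations to obtain subsequential convergence of an interior mirror flow to approximately stationary points.

Several of our tools are borrowed. Generic linear perturbations are standard in tame optimization [3, 11]. Averaging dual iterates to produce a normal vector appears in [5]. The two-parameter families in Lemma 4.6 follow the wing technique of stratification theory [16], and our final dimension count is modelled on multijet transversality [12]. To our knowledge, Lemmas 4.6–4.8 and the resulting convergence theorems are new.

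## 3 Notation and Preliminaries

We write $\partial^F$ and $\partial$ for the Fréchet and limiting subdifferentials, and $N_C$ for the normal cone [18]. A Legendre function is a proper lower semicontinuous (lsc) convex function that is essentially smooth and strictly convex on the interior of its domain. Put

$$U_i=\operatorname{int}\operatorname{dom}h_i,\qquad U=\prod_iU_i,\qquad h(x)=\sum_ih_i(x_i),\qquad g(x)=\sum_ig_i(x_i),$$

and $D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$.

**Definition 3.1.** For differentiable $\varphi$, a point $x\in C$ is *stationary* for $\varphi+g$ if, for every $i$,

$$-\nabla_i\varphi(x)\in\begin{cases}\partial^Fg_i(x_i),&x_i\in U_i,\\ \operatorname{conv}\partial g_i(x_i)+N_{C_i}(x_i),&x_i\notin U_i.\end{cases}$$

For convex $g_i$ this is the usual KKT condition.

We fix an o-minimal structure on the real field and call its sets and maps *definable*. One such structure contains all semialgebraic functions, $\exp$ and $\log$. We use the following standard facts [9, 10].

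- First-order formulas built from definable sets define definable sets. Definable subsets of $\mathbb R$ are finite unions of points and intervals. Definable functions of one variable have one-sided limits in $[-\infty,\infty]$.
- A definable family of nonempty sets has a definable selection.
- A definable set splits into finitely many $C^2$ cells, compatible with given definable subsets, on which given definable maps are $C^2$.
- For a definable $Z\subset\mathbb R^a\times\mathbb R^b$, the set $Y_e\subset\mathbb R^a$ over which the fibre has dimension $e$ is definable. The part of $Z$ over $Y_e$ has dimension $\dim Y_e+e$.
- Dimension is preserved by definable injections and by closure, and it equals Hausdorff dimension.

We also need the following theorem of Lion and Speissegger [15], whose definability part goes back to [17].

**Lemma 3.2 (Hausdorff limits).** *Consider a definable family of nonempty compact subsets of a fixed ball, parametrized by a subset of $\mathbb R^p$. All Hausdorff limits of sequences of its members belong to one definable family whose parameter set has dimension at most $p$.*

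The next two lemmas are proved in Appendix A.

**Lemma 3.3.** *Let $I$ be an interval and let $\psi(t,s)$ be a definable map on $I\times(0,s_0)$. Then $\psi$ is $C^2$ on $J\times(0,s_1]$ for some nondegenerate compact interval $J\subset I$ and some $s_1>0$. If $\psi$ is bounded, we can also arrange that $\partial_t\psi$ and $\partial_t^2\psi$ are bounded there.*

**Lemma 3.4.** *If a definable set $Z\subset(\mathbb R^a)^N$ contains all $N$-tuples of distinct elements of an infinite set, then $\dim Z\ge N$.*

## 4 Bregman-distance-based BCPG

### 4.1 Assumptions

**Assumption 4.1.**

1. Each $h_i$ is Legendre and definable. For bounded sequences $a^k,b^k\in U_i$, $D_{h_i}(a^k,b^k)\to0$ implies $a^k-b^k\to0$.
2. Each $g_i$ is proper, lsc and definable. If $U_i\ne\mathbb R^{n_i}$, then $g_i$ is locally Lipschitz on $\mathbb R^{n_i}$.
3. The function $f$ is $C^1$ on a definable open set $O\supset U$.

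The implication in item 1 is also used in the proof in [19]. It holds whenever $h_i$ is strongly convex on bounded convex subsets of $U_i$. Thus the Euclidean, Shannon, Burg, von Neumann and log-determinant kernels all qualify. Affine constraints on a block that meet $U_i$ are handled by restricting the kernel to the affine subspace. Assumption 4.1 is in force throughout.

### 4.2 Algorithm

We apply the method of [19] to $\varphi+g$, where $\varphi=f+P$ and $P$ is a $C^1$ perturbation. The step sizes may depend on the block.

**Algorithm 1.** Start from $x^0\in U\cap\operatorname{dom}g$. For $k=0,1,\dots$ and $i=1,\dots,m$, set $q_i^k=-\nabla_i\varphi(x^{k+1}_{<i},x^k_{\ge i})$ and choose

$$x_i^{k+1}\in\operatorname*{argmin}_{u\in U_i}\Big\{g_i(u)-\langle q_i^k,u\rangle+\lambda_{k,i}^{-1}D_{h_i}(u,x_i^k)\Big\}.\tag{4.1}$$

As in [19], the subproblems are assumed solvable.

**Definition 4.2.** A sequence generated by Algorithm 1 is *admissible for $\varphi$* if its closure is a compact subset of $O$, its step sizes lie in a compact subset of $(0,\infty)$, and, for some $\sigma>0$ and all $k,i$,

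$$\varphi(x^{k+1}_{\le i},x^k_{>i})\le\varphi(x^{k+1}_{<i},x^k_{\ge i})-\langle q_i^k,x_i^{k+1}-x_i^k\rangle+(\lambda_{k,i}^{-1}-\sigma)D_{h_i}(x_i^{k+1},x_i^k).\tag{4.2}$$

The per-block Lipschitz-like (pbL) condition of [19] says that $L_ih_i-\varphi(\cdot,x_{\ne i})$ is convex on $U_i$. It implies (4.2) when $\sup_k\lambda_{k,i}<1/L_i$. If $O=\mathbb R^n$, the compactness requirement just means boundedness.

### 4.3 Convergence

Let $\mathcal P_d$ be the space of polynomials on $\mathbb R^n$ of degree at most $d$.

**Theorem 4.3.** *The following statements hold.*

1. *For every admissible sequence, $(\varphi+g)(x^k)$ is nonincreasing, $\sum_kD_h(x^{k+1},x^k)<\infty$, and every accumulation point in $U$ is stationary.*
2. *Suppose $f$ is $C^2$ or definable. There is a Lebesgue null set $E\subset\mathbb R^n$ such that, for $v\notin E$, every admissible sequence for $f-\langle v,\cdot\rangle$ has a stationary accumulation point $\bar x$ with*
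$$\frac1K\sum_{k<K}\|x^k-\bar x\|\to0.\tag{4.3}$$
3. *Suppose $f$ is definable, $\kappa\ge1$ is an integer, and $d\ge2n+2\kappa+3$. There is a closed definable set $E_d\subset\mathcal P_d$ of codimension at least $\kappa$ such that, for $P\notin E_d$, every admissible sequence for $f+P$ converges to a stationary point.*

*The exceptional sets do not depend on the initial point, the step sizes, or the minimizers selected in (4.1).*

Until the end of the proof, fix $M\ge1$ and consider sequences with $\lambda_{k,i}\ge1/M$. For $x\in U\cap\operatorname{dom}g$, define the model decrease

$$\delta(x,q)=\sup_{u\in U}\big\{g(x)-g(u)+\langle q,u-x\rangle-MD_h(u,x)\big\}\ \ge0.\tag{4.4}$$

Write $\delta_k=\delta(x^k,q^k)$ and $y^k=\nabla h(x^k)$.

**Lemma 4.4.** *Item 1 holds. Moreover, $(\varphi+g)(x^k)$ has a finite limit $c$, and*

$$\sum_k\delta_k<\infty,\qquad x^{k+1}-x^k\to0,\qquad q^k+\nabla\varphi(x^k)\to0.$$

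*There is $\beta\ge1$ with $\|y^{k+1}-y^k\|\le\beta$ and $\|y^k\|\le\beta k$ for all $k\ge1$.*

**Proof.** By (4.1), the $i$th block of the expression in (4.4) is at most

$$g_i(x_i^k)-g_i(x_i^{k+1})+\langle q_i^k,x_i^{k+1}-x_i^k\rangle-\lambda_{k,i}^{-1}D_{h_i}(x_i^{k+1},x_i^k).$$

Apply (4.2) and sum over $i$ to get

$$\delta_k+\sigma D_h(x^{k+1},x^k)\le(\varphi+g)(x^k)-(\varphi+g)(x^{k+1}).$$

The values are bounded below by compactness and lower semicontinuity. This gives descent and both summability statements. Assumption 4.1 gives $x^{k+1}-x^k\to0$, and continuity of $\nabla\varphi$ gives the claim about $q^k$.

The optimality condition of (4.1) is

$$\xi_i^k:=q_i^k-(y_i^{k+1}-y_i^k)/\lambda_{k,i}\in\partial^Fg_i(x_i^{k+1}).\tag{4.5}$$

If $g_i$ is locally Lipschitz, then $\xi_i^k$ is bounded. Otherwise $U_i=\mathbb R^{n_i}$, so $y_i^k$ is bounded. In both cases the dual increments are bounded.

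Finally, suppose $x^k\to\bar x$ along a subsequence, with $\bar x_i\in U_i$. Vary only block $i$ in (4.4) and use $\delta_k\to0$ and lower semicontinuity:

$$g_i(u)\ge g_i(\bar x_i)-\langle\nabla_i\varphi(\bar x),u-\bar x_i\rangle-MD_{h_i}(u,\bar x_i)\qquad(u\in U_i).$$

The last term is $o(\|u-\bar x_i\|)$, so $-\nabla_i\varphi(\bar x)\in\partial^Fg_i(\bar x_i)$. ∎

**Lemma 4.5.** *If an admissible sequence satisfies (4.3), then $\bar x$ is stationary. If also $g=0$, then $-\nabla\varphi(\bar x)\in N_C(\tilde x)$ for every accumulation point $\tilde x$.*

**Proof.** The point $\bar x$ is an accumulation point, so the preceding proof covers the blocks with $\bar x_i\in U_i$. Consider any block with locally Lipschitz $g_i$, and put $S_K=\sum_{k<K}\lambda_{k,i}$. By (4.5),

$$\frac{y_i^K-y_i^0}{S_K}=\frac1{S_K}\sum_{k<K}\lambda_{k,i}q_i^k-\frac1{S_K}\sum_{k<K}\lambda_{k,i}\xi_i^k.$$

The weights are comparable to $1/K$. By (4.3), the first average tends to $-\nabla_i\varphi(\bar x)$. The second is bounded, and its accumulation points lie in $\operatorname{conv}\partial g_i(\bar x_i)$, by (4.3) and outer semicontinuity of $\partial g_i$.

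Take a subsequence with $x^K\to\tilde x$ and $y_i^K/S_K\to p_i$. For $u\in U_i$, monotonicity of $\nabla h_i$ gives

$$\langle y_i^K,u-x_i^K\rangle\le\langle\nabla h_i(u),u-x_i^K\rangle=O(1).$$

Dividing by $S_K$ shows that $p_i\in N_{C_i}(\tilde x_i)$. This proves the second claim, and the choice $\tilde x=\bar x$ proves the first. ∎

We now compare the model decrease with distances in the dual space. For $\eta\in\mathbb R^n$, $T\ge1$ and $s\in(0,1)$, set

$$A(\eta,T,s)=\big\{(x,g(x),q):\ x\in U\cap\operatorname{dom}g,\ \ \|\nabla h(x)-\eta\|\le T,\ \ \delta(x,q)\le s/T\big\}.$$

This definable family increases with $s$ and does not involve $f$.

Write points of $\mathbb R^{2n+1}$ as $z=(x,\gamma,q)$. Call a definable set *isotropic* if the form $\omega=d\gamma-\langle q,dx\rangle$ vanishes along every definable $C^1$ curve in it. **An isotropic set has dimension at most $n$.** Indeed, $\omega$ vanishes on each of its $C^2$ cells, and hence so does $d\omega$. Each tangent space therefore projects injectively onto a subspace of the $(x,q)$-space on which the standard symplectic form vanishes.

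**Lemma 4.6.** *Let $z(t)$ be a definable $C^1$ curve. Suppose there are definable $\eta(s)$ and $T(s)\ge1$ such that*

$$\operatorname{dist}\big(z(t),A(\eta(s),T(s),s)\big)<s\qquad\text{for all $t$ and all }s\in(0,s_0).$$

*Then $\omega(z'(t))=0$ for all $t$.*

**Proof.** By continuity, it suffices to find a zero of $\omega(z')$ in each nondegenerate compact interval. On such an interval, select definably

$$z(t,s)=(x(t,s),\gamma(t,s),q(t,s))\in A(\eta(s),T(s),s),\qquad\|z(t,s)-z(t)\|<s.$$

The maps $z(t,s)$ and $(\nabla h(x(t,s))-\eta(s))/T(s)$ are bounded. By Lemma 3.3, their first two $t$-derivatives are bounded on some $J\times(0,s_1]$.

Fix $t$ in the interior of $J$. Put $x=x(t,s)$, $u=x(t+\tau,s)$ and $T=T(s)$. Uniformly in $s$,

$$D_h(u,x)\le\langle\nabla h(u)-\nabla h(x),u-x\rangle=O(T\tau^2).$$

Let $a(s)=\partial_t\gamma(t,s)-\langle q(t,s),\partial_tx(t,s)\rangle$. Insert $u$ in (4.4). Since $\gamma(\cdot,s)=g(x(\cdot,s))$ and $T\ge1$, Taylor's formula gives

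$$-\tau a(s)-BT\tau^2\le s/T$$

with $B$ independent of $s$ and $\tau$. For small $s$ we may take $\tau=\pm\sqrt s/T$, which yields $|a(s)|\le(1+B)\sqrt s$.

The curves $z(\cdot,s)$ converge uniformly and have bounded second derivatives, so their first derivatives converge too. Hence $\omega(z'(t))=\lim_{s\to0}a(s)=0$. ∎

Define two definable sets, with $s$ ranging over $(0,1)$:

$$\mathcal L=\{z:\ \forall s\ \exists T_0\ge1\ \forall T\ge T_0,\ \ \operatorname{dist}(z,A(0,T,s))<s\},$$

$$\mathcal R_N=\{(z_1,\dots,z_N):\ \forall s\ \exists\eta\ \exists T_1,\dots,T_N\ge1\ \forall j,\ \ \operatorname{dist}(z_j,A(\eta,T_j,s))<s\}.$$

In $\mathcal R_N$, the $N$ points share one dual centre $\eta$ but may have different radii.

**Lemma 4.7.** *The set $\mathcal L$ is isotropic, and $\dim\mathcal R_N\le N(n+1)+n+1$.*

**Proof.** Given a definable $C^1$ curve in $\mathcal L$, select the threshold $T_0(t,s)$ definably. By Lemma 3.3, every subinterval contains a compact interval $J$ such that $T_0$ is continuous on some $J\times(0,s_1]$. Apply Lemma 4.6 on $J$ with $\eta=0$ and $T(s)=\max_{t\in J}T_0(t,s)$. By continuity, $\omega$ vanishes along the whole curve.

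For the second claim, fix $\rho>0$. Let $A^\rho(\eta,T,s)$ be the closure of $A(\eta,T,s)\cap\{\|z\|\le\rho+1\}$. The nonempty products $\prod_{j\le N}A^\rho(\eta,T_j,s)$ form a definable family with $n+N+1$ parameters. Let $(B_b)$ be the family supplied by Lemma 3.2.

Take $(z_j)\in\mathcal R_N$ with all $\|z_j\|\le\rho$, and choose witnesses $\eta,T_j$ for a sequence $s\to0$. Along a subsequence, the $j$th factor converges in Hausdorff distance to a compact set $\Lambda_j\ni z_j$. Then $\prod_j\Lambda_j=B_b$ for some $b$, so each $\Lambda_j$ is definable.

For each fixed $s$, a sufficiently late term of the subsequence provides $(\eta,T)$ such that every point of $\Lambda_j$ has distance less than $s$ from $A(\eta,T,s)$. Since $\Lambda_j$ is definable, such a pair can be selected definably in $s$. By Lemma 4.6, $\Lambda_j$ is isotropic, so $\dim B_b\le Nn$.

The union of all $B_b$ of dimension at most $Nn$ has dimension at most $Nn+(n+N+1)$. It contains every tuple under consideration, and $\rho$ was arbitrary. ∎

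The last lemma shows that nonconvergence produces many points of $\mathcal R_N$. For an accumulation point $x$ of an admissible sequence with limiting value $c$, put

$$\hat z(x)=(x,\ c-\varphi(x),\ -\nabla\varphi(x)).$$

By Lemma 4.4, $(x^k,g(x^k),q^k)\to\hat z(x)$ along every subsequence with $x^k\to x$.

**Lemma 4.8.** *If an admissible sequence does not converge, it has an infinite set $S$ of accumulation points such that $\hat z(S)^N\subset\mathcal R_N$ for every $N$.*

**Proof.** Call a sequence of finite integer intervals $I_\nu$ *wide* if $\min I_\nu\to\infty$ and $\liminf_\nu\operatorname{diam}\{x^k:k\in I_\nu\}>0$. A wide sequence $(I_\nu^1)$ exists because $(x^k)$ is not Cauchy.

Given a wide sequence $(I_\nu^j)$, let $l_\nu^j$ minimize $\delta_k$ over $I_\nu^j$. Then

$$|I_\nu^j|\,\delta_{l_\nu^j}\le\sum_{k\in I_\nu^j}\delta_k\to0.\tag{4.6}$$

Pass to a subsequence in $\nu$ along which $x^{l_\nu^j}\to\bar x^j$.

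Choose $\rho>0$ such that the diameters are eventually at least $8\rho$. Some $k\in I_\nu^j$ then has $\|x^k-\bar x^j\|\ge4\rho$. Let $I_\nu^{j+1}$ be the largest subinterval of $I_\nu^j$ containing $k$ on which $\|x^l-x^k\|\le2\rho$. It is a proper subinterval, and the steps tend to zero. Its iterates therefore have diameter at least $2\rho-o(1)$, so $(I_\nu^{j+1})$ is wide. They also stay at distance at least $2\rho$ from $\bar x^j$.

Continuing inductively gives distinct points $\bar x^1,\bar x^2,\dots$, which form $S$. Given $r$, work along the $r$th subsequence and put

$$\eta=y^{l_\nu^r},\qquad T_j=\beta|I_\nu^j|\quad(j\le r).$$

The intervals are nested, so $\|y^{l_\nu^j}-\eta\|\le T_j$. By (4.6), $T_j\delta_{l_\nu^j}\to0$. Thus, for every $s$ and all large $\nu$, these parameters witness membership in $\mathcal R_N$ for any tuple drawn from $\hat z(\bar x^1),\dots,\hat z(\bar x^r)$. ∎

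**Proof of Theorem 4.3.** Item 1 is contained in Lemma 4.4.

*Item 2.* On $\mathcal L\cap\{x\in O\}$, define $\Psi(z)=q+\nabla f(x)$. Let $E(M)$ be the set of $v$ for which $\Psi^{-1}(v)$ contains two points with different $x$ but the same value of $f(x)+\gamma-\langle v,x\rangle$.

We first show that $E(M)$ is null. Under either hypothesis on $f$, the domain of $\Psi$ splits into finitely many cells of dimension at most $n$ on which $\Psi$ is $C^1$. By Sard's theorem, the critical values form a null set. The regular points are covered by countably many local $C^1$ inverses $z(v)$. Along such an inverse, the function

$$V(v)=f(x(v))+\gamma(v)-\langle v,x(v)\rangle$$

has gradient $-x(v)$, because $d\gamma=\langle q,dx\rangle$ and $q+\nabla f(x)=v$. For two inverses, the set where $V=\tilde V$ and $x\ne\tilde x$ is therefore a $C^1$ hypersurface or empty. Hence $E(M)$ is null.

Now let $v\notin E(M)$. Kronecker's lemma and $\sum\delta_k<\infty$ give $K^{-1}\sum_{k\le K}k\delta_k\to0$. Consequently $k\delta_k\to0$ along a set $\mathcal K\subset\mathbb N$ of density one.

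Let $x$ be an accumulation point along $\mathcal K$, and fix $s$. Taking $T=\beta k$ shows that the definable set

$$\{T:\operatorname{dist}(\hat z(x),A(0,T,s))<s\}$$

is unbounded, so it contains a half-line. Thus $\hat z(x)\in\mathcal L$. Moreover, $\Psi(\hat z(x))=v$, and the associated value is $c$. Since $v\notin E(M)$, there is only one such $x$, say $\bar x$. Boundedness gives (4.3), and Lemma 4.5 gives stationarity.

*Item 3.* Put $N=n+2+\kappa$, so that $d\ge2N-1$. Polynomials in $\mathcal P_d$ realize arbitrary values and gradients at any $N$ distinct points. To see this, fix one of the points. For each other point, take an affine function vanishing there but not at the fixed point. The product of their squares, multiplied by a suitable affine function, has any prescribed value and gradient at the fixed point and zero data at the others. Now add these polynomials.

Let $Z$ be the definable set of $(P,c,z_1,\dots,z_N)\in\mathcal P_d\times\mathbb R\times\mathcal R_N$ such that, writing $z_j=(a_j,\gamma_j,b_j)$, the $a_j$ are distinct and

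$$P(a_j)=c-\gamma_j-f(a_j),\qquad\nabla P(a_j)=-b_j-\nabla f(a_j)\qquad(j\le N).$$

For fixed $(c,z_1,\dots,z_N)$, these are $N(n+1)$ independent linear conditions on $P$. Lemma 4.7 gives

$$\dim Z\le1+\dim\mathcal R_N+\dim\mathcal P_d-N(n+1)\le\dim\mathcal P_d+n+2.$$

Let $E_d(M)$ be the definable set of $P$ whose fibre in $Z$ has dimension at least $N$. Then

$$\dim E_d(M)\le\dim Z-N\le\dim\mathcal P_d-\kappa.$$

If an admissible sequence for $f+P$ does not converge, Lemmas 4.8 and 3.4 show that $P\in E_d(M)$. For every other $P$ the sequence converges, and Lemma 4.5 shows that its limit is stationary.

*Removing $M$.* The sets $A$, and hence the exceptional sets, increase with $M$. Take $E=\bigcup_{M\in\mathbb N}E(M)$. The union $\bigcup_{M\ge1}E_d(M)$ is definable, since $M$ is a parameter in the defining formula. It equals the union over integer $M$, so it obeys the same dimension bound. Let $E_d$ be its closure. ∎

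**Remark 4.9.** If $C$ is bounded and the kernels are strongly convex, adding a polynomial preserves the pbL condition, with larger constants. On unbounded domains, one may replace $P$ by $P(x)/(1+\|x\|^2)^d$, since the proof uses only definability and interpolation. These perturbations are bounded and have Hessians of order $(1+\|x\|^2)^{-1}$. They preserve the pbL condition for all five kernels listed in Section 4.1.

## 5 Improved convergence results

### 5.1 Quadratic perturbations

For the kernels most used in practice, a much smaller family of perturbations suffices.

**Definition 5.1.** The kernel $h_i$ is *smooth along faces* if the following holds whenever $U_i\ni x^\nu\to x$ and $x\pm w\in C_i$. There are $w^\nu\to w$ such that $x^\nu+\tau w^\nu\in U_i$ for small $|\tau|$ and large $\nu$, and

$$\limsup_\nu D_{h_i}(x^\nu+\tau w^\nu,x^\nu)=o(\tau)\qquad(\tau\to0).$$

**Theorem 5.2.** *Let $g=0$, let $f$ be $C^2$ (not necessarily definable), and let every $h_i$ be smooth along faces. For almost every $(v,\mu)\in\mathbb R^{n+1}$, every admissible sequence for*

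$$\varphi(x)=f(x)+\tfrac\mu2\|x\|^2-\langle v,x\rangle$$

*converges to a point $\bar x$ with $0\in\nabla\varphi(\bar x)+N_C(\bar x)$.*

**Proof.** First discard the pairs for which $v$ lies in the set $E$ constructed above for $f+\frac\mu2\|\cdot\|^2$. These pairs form a projection of a Borel set, hence a measurable set. It is null by Fubini's theorem.

Let $\Gamma=\{(x,p):x\in C,\ p\in N_C(x)\}$, and let $\Phi(p)=\{x:(x,p)\in\Gamma\}$ be the face exposed by $p$. The map $(x,p)\mapsto x+p$ is injective on $\Gamma$, so $\dim\Gamma\le n$. Let $\Gamma'$ consist of the pairs in $\Gamma$ with $x\notin\operatorname{ri}\Phi(p)$. Its fibres over $p$ have smaller dimension than those of $\Gamma$, so $\dim\Gamma'<n$.

For $(x,p)\in\Gamma$ with $x\in O$, call $(x,p,\mu)$ *degenerate* if $(x,p)\in\Gamma'$, or if the quadratic form $\nabla^2f(x)+\mu I$ is singular on the subspace parallel to $\Phi(p)$. The second alternative holds for finitely many $\mu$ at each $(x,p)$. By Fubini's theorem on the cells of $\Gamma$, the degenerate triples have zero $(n+1)$-dimensional measure. Their image under the $C^1$ map

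$$(x,p,\mu)\mapsto(\nabla f(x)+\mu x+p,\ \mu)$$

is null. Discard it as well.

For a remaining pair, let $\bar x$ be given by item 2 of Theorem 4.3, and put $p=-\nabla\varphi(\bar x)$. By Lemma 4.5, the accumulation set $\Omega$ lies in $\Phi(p)$. The triple $(\bar x,p,\mu)$ is not degenerate. Hence $\bar x\in\operatorname{ri}\Phi(p)$, and $\bar x$ is an isolated critical point of $\varphi$ on $\operatorname{aff}\Phi(p)$.

Let $\tilde x\in\Omega\cap\operatorname{ri}\Phi(p)$, and let $w$ be a small vector parallel to $\Phi(p)$. Apply Definition 5.1 blockwise along a subsequence tending to $\tilde x$, and insert $u=x^\nu+\tau w^\nu$ in (4.4). Since $\delta_k\to0$,

$$-\tau\langle\nabla\varphi(\tilde x),w\rangle\le o(\tau)$$

for both signs of $\tau$. So $\tilde x$ is also critical on $\operatorname{aff}\Phi(p)$. It follows that $\bar x$ is isolated in $\Omega$. But $\Omega$ is connected, because the sequence is bounded and its steps vanish. Hence $\Omega=\{\bar x\}$. ∎

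### 5.2 Application

Definition 5.1 holds with $w^\nu=w$ for separable kernels and for kernels with strictly convex domain.

It also holds for $h(X)=\operatorname{tr}\theta(X)$ on symmetric matrices, where $\theta$ is Legendre with $\operatorname{int}\operatorname{dom}\theta=(0,\infty)$. Such an $h$ is Legendre [14]. If $X\pm W\succeq0$, then $W=\Pi W\Pi$, where $\Pi$ projects onto the range of $X$. Let $\Pi^\nu\to\Pi$ be the spectral projector of $X^\nu$ for its largest $\operatorname{rank}X$ eigenvalues, and put $W^\nu=\Pi^\nu W\Pi^\nu$. Then $D_h(X^\nu+\tau W^\nu,X^\nu)$ involves only the restrictions to the range of $\Pi^\nu$. It converges to the corresponding distance on the range of $\Pi$, which is $o(\tau)$ because $X$ is positive definite there. This covers the von Neumann and log-determinant kernels.

Consider now a nonconvex matrix version of the Poisson problem in [19]. For $X=\operatorname{diag}(X_1,\dots,X_m)\succeq0$, let

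$$f(X)=\sum_j\big(\langle Q_j,X\rangle-b_j\log\langle Q_j,X\rangle\big)+\alpha\log\det(I+X),$$

where $0\ne Q_j\succeq0$, $b_j>0$ and $\alpha\ge0$. The last term is a concave rank penalty. Take $h_i(X_i)=-\log\det X_i+\frac12\|X_i\|_F^2$, and add $\frac\mu2\|X-Y\|_F^2$ to $f$, with $\mu>0$.

Since $|\langle Q_j,W\rangle|\le\langle Q_j,X\rangle\|X^{-1/2}WX^{-1/2}\|_F$, the pbL condition holds with $L=\max\{\mu,\sum_jb_j\}$. The kernels are supercoercive, so (4.1) is solvable. Sublevel sets in $C$ are compact subsets of the open set on which $f$ is smooth. By Theorem 5.2, for almost every $(\mu,Y)$, Algorithm 1 converges to a KKT point from every positive definite start and for every constant step in $(0,1/L)$. The limit may have any rank.

## 6 A Counterexample

We show that the exceptional sets in Theorem 4.3 can contain the zero perturbation. The example uses block-dependent step sizes.

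**Proposition 6.1.** *There is an admissible sequence for a quadratic $f$, with Burg and Euclidean kernels, that does not converge and has no stationary accumulation point.*

**Proof.** Use five scalar blocks $(x_1,\dots,x_4,t)$ and

$$f=x_1(2+t)+x_2(2-t)+x_3(1-3t)+x_4(3t-2).$$

For $i\le4$, take $h_i=-\log$ and $g_i=0$. For $t$, take the Euclidean kernel and the indicator function of $[0,1]$. Since $f$ is affine in each block, (4.2) holds for bounded steps. With $a_i=1/x_i$, the updates are

$$a_i\leftarrow a_i+\lambda\,\partial_if,\qquad t\leftarrow\operatorname{Proj}_{[0,1]}(t-\lambda\Delta),\qquad\Delta=x_1-x_2-3x_3+3x_4.$$

A *stage* of integer scale $R\ge100$ starts with

$$t=0,\qquad a_1\in[R,1.1R],\qquad a_2\in[2R,2.1R],\qquad a_3,a_4\ge100R.$$

It has six phases. In each phase, one block uses step $1$ and the others use step $10^{-5}$, until the target below is reached.

| Phase | Block with step 1 | Target | Sweeps at most |
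|---|---|---|---|
| 1 | $x_3$ | $a_3\ge401R$ | $302R$ |
| 2 | $x_1$ | $a_1\ge4R$ | $2R$ |
| 3 | $t$ | $t=1$ | $20R$ |
| 4 | $x_4$ | $a_4\ge401R$ | $302R$ |
| 5 | $x_2$ | $a_2\ge8R$ | $6R$ |
| 6 | $t$ | $t=0$ | $20R$ |

We verify the last column. During the first $700R$ sweeps, the small steps change each $a_i$ by at most $0.021R$. A target is overshot by at most $3$, and $a_1,a_2$ always increase. By induction over these sweeps:

- We have $a_3,a_4\ge99R$, so $3|x_3-x_4|<0.04/R$.
- In phase 1, $a_1\le1.2R$ and $a_2\ge2R$, so $\Delta>0$. Thus $t$ stays at $0$, and $a_3$ gains $1$ per sweep.
- In phases 3 and 4, $a_1\ge4R$ and $a_2\le2.2R$, so $\Delta<-0.05/R$. In phase 4, $t$ stays at $1$, and $a_4$ gains $1$ per sweep.
- In phase 6, $a_1\le4.1R$ and $a_2\ge8R$, so $\Delta>0.05/R$.

Together with $\partial_1f\ge2$ and $\partial_2f\ge1$, these estimates give the listed durations, whose sum is below $700R$. The stage ends in a valid starting state for scale $4R$.

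Repeating the stages gives $x_1,\dots,x_4\to0$, while $t$ equals both $0$ and $1$ infinitely often. Stationarity at an accumulation point would require $\partial_3f\ge0$ and $\partial_4f\ge0$. This is impossible, since $\partial_3f+\partial_4f=-1$. ∎

## 7 Conclusion and Future Work

For definable kernels and generic objectives, we have extended the stationarity theorem of [19] to the boundary and strengthened it to convergence of the iterates. The proof combines the bounded speed of the dual iterates with a dimension bound, so it needs neither separability nor a Lipschitz gradient. It gives no rate and makes no claim about exceptional objectives. We do not know whether linear perturbations alone force convergence of the whole sequence for all kernels satisfying Assumption 4.1.

## A Proofs of Lemmas 3.3 and 3.4

**Proof of Lemma 3.3.** By shrinking the rectangle successively, we may treat one component at a time. A lowest open cell in a $C^2$ cell decomposition of $I\times(0,s_0)$ contains a rectangle $J\times(0,s_1]$. After refining the decomposition, we may assume that $\psi$ is $C^2$ and $\partial_t\psi$ has constant sign there.

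If $\psi$ is bounded, then $\int_J|\partial_t\psi(t,s)|\,dt\le2\sup|\psi|$. By Fatou's lemma, the limit $\lim_{s\to0}|\partial_t\psi(t,s)|$, which exists by definability, is finite for almost every $t$. Hence the definable function $t\mapsto\sup_{0<s\le s_1}|\partial_t\psi(t,s)|$ is finite almost everywhere, and so it is bounded on a subinterval. Repeat the argument there for $\partial_t\psi$. ∎

**Proof of Lemma 3.4.** An infinite definable set has dimension at least one, which settles $N=1$. For $N>1$, let $Y$ be the definable set of $(N-1)$-tuples whose fibre in $Z$ has dimension at least one. It contains all $(N-1)$-tuples of distinct elements of the given infinite set. By induction, $\dim Y\ge N-1$, and therefore $\dim Z\ge N$. ∎
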